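\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\nmin}{|\psi_{\min}|}
\newcommand{\nmax}{|\psi_{\max}|}
\newcommand{\Aor}{\widehat{A}^{or}}
\newcommand{\Bor}{\widehat{B}^{or}}
\newcommand{\Cor}{\widehat{C}^{or}}

\title{A Short Proof of the Oracle Property for Heterogeneous Reduced-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-constrained pairwise fusion estimates latent subgroups and a low-rank coefficient matrix at the same time. Its main guarantee, due to Wu, Zhang, Li and Zheng, has two parts: error bounds for the oracle estimator, and the fact that this estimator is a local minimizer of the penalized criterion with high probability. In this paper, we give a short and self-contained proof of both parts. The noise is controlled by translating one Gaussian integral and applying Jensen's inequality, without covering numbers, chaining or random matrix theory. Local minimality then follows from the triangle inequality. The proof gives explicit constants, needs no upper bound on the covariates, and permits a smaller tuning parameter. We also show that the published separation condition must be read with a small margin, which the original proof uses as well and without which the assertion is false.
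\end{abstract}

\noindent\textbf{\textit{Keywords---}} Gaussian perturbation; Oracle property; Pairwise fusion; Reduced-rank regression; Subgroup analysis

\section{Introduction}\label{sec:intro}

A population often consists of subgroups whose mean responses differ even after adjustment for covariates. When the memberships are unknown, one can give every subject its own intercept and penalize the differences between intercepts. \citet{MH} developed this approach for a univariate response, using concave penalties such as SCAD \citep{FL} and MCP \citep{Zhang}. \citet{WZLZ} extended it to multivariate responses with a low-rank coefficient matrix. Their Theorem~1 bounds the error of the oracle estimator, which knows the subgroups and the rank. Their Theorem~2, the oracle property, builds on these bounds to show that the oracle estimator is a local minimizer of the penalized criterion.

The probabilistic difficulty is to control the inner product of the noise with all $m\times q$ matrices of rank at most $s$. At confidence level $1-e^{-t}$, the squared error must be of order $s(m+q)+t$. Following \citet{SC}, Wu et al.\ split the error by projections, cover a Grassmann manifold using a theorem of \citet{Szarek}, and apply Dudley's entropy bound. Other routes are known. The short argument of \citet{BSW} passes through the operator norm of the projected noise. It gives the order $s(m+q+t)$, which is too large when the rank grows. \citet{Giraud} works with Ky Fan norms and Gaussian concentration, whereas the rows of the noise here are only sub-Gaussian and may have dependent coordinates. The required order can also be derived from the nets of low-rank matrices constructed by \citet{CP}.

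A separate line of work replaces nets by averaging. \citet[Proposition~4.1]{CG} control a bilinear form by perturbing both of its arguments with Gaussian noise in a PAC-Bayesian inequality. See \citet{Zhiv} and \citet{LPC} for related bounds on operator norms. \citet{Alquier} uses Gaussian priors on the two factors of a low-rank matrix to analyze a Bayesian reduced-rank estimator, up to logarithmic factors. Our Lemma~\ref{lem:noise} applies the perturbation of Catoni and Giulini to factors with $s$ columns. We claim novelty neither for this device nor for the order of the resulting bound.

This paper makes three contributions. First, we reduce all the probability in both theorems to one lemma, and prove it by a change of variables and the inequalities of Jensen and Markov. The lemma bounds the oracle error in a single application, and its rank-one case bounds the rows of the noise. Second, we obtain local minimality from two strict inequalities at the oracle estimator itself. We keep the within-group averaging of \citet{MH} and \citet{WZLZ}, but need no Taylor expansion and no estimates over a neighborhood of prescribed size. Third, we clarify the separation condition, and show by an example that its boundary case has to be excluded.

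Section~\ref{sec:model} recalls the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} comments on their scope. Appendix~A derives the theorems from two lemmas, which are proved in Appendix~B.

\section{Heterogeneous reduced-rank regression}\label{sec:model}

\subsection{Model setting}

Let $\psi_1,\dots,\psi_K$ be a partition of $\{1,\dots,n\}$ into nonempty subgroups, and let $W$ be the $n\times K$ matrix whose $k$th column is the indicator of $\psi_k$. The response matrix $Y\in\R^{n\times q}$ follows the model
\begin{equation}\label{eq:model}
Y=A^*+XB^*+E,\qquad A^*=WC^*.
\end{equation}
Here $X\in\R^{n\times p}$ is the design, $B^*\in\R^{p\times q}$ has rank $r^*$, and the rows $c_1^*,\dots,c_K^*$ of $C^*\in\R^{K\times q}$ are the subgroup intercepts. The rows of the noise $E$ are $\epsilon_1,\dots,\epsilon_n$. The design and the partition are treated as fixed, and all dimensions may depend on $n$.

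\subsection{Estimation by rank-constrained pairwise fusion}

Write $a_1,\dots,a_n$ for the rows of $A\in\R^{n\times q}$. Given a penalty $p_\gamma(t,\lambda)$ with $\lambda>0$, put $\rho(t)=\lambda^{-1}p_\gamma(t,\lambda)$. With the rank bound set to its true value, the criterion of \citet{WZLZ} is
\begin{equation}\label{eq:Q}
Q(A,B)=\frac12\|Y-XB-A\|_F^2+\lambda\sum_{i<j}\rho(\|a_i-a_j\|),\qquad \rank(B)\le r^*.
\end{equation}
Local minimizers of $Q$ are always understood relative to this constraint.

\section{Theoretical properties}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for either of the associated inner products. The smallest and largest subgroup sizes are $\nmin$ and $\nmax$.

\begin{condition}\label{con:pen}
The function $\rho$ is nondecreasing and concave on $[0,\infty)$, with $\rho(0)=0$ and $\rho'(0+)=1$. It is constant on $[\alpha\lambda,\infty)$ for some constant $\alpha>0$.
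\end{condition}

\begin{condition}\label{con:noise}
The vectors $\epsilon_i$ are independent and centered, and $\Ex\exp(\langle v,\epsilon_i\rangle^2/\sigma^2)\le2$ for every $i$ and every unit vector $v\in\R^q$.
\end{condition}

\begin{condition}\label{con:eig}
The smallest eigenvalue of $(W,X)^\top(W,X)$ is at least $C_1\nmin$ for some constant $C_1>0$.
\end{condition}

All three conditions are assumed by \citet{WZLZ}, who denote $\alpha$ by $a_1$. Their fourth condition, an upper bound on the rows of $X$, is not needed here. Note that $C_1\le1$, because $\nmin$ is a diagonal entry of the matrix in Condition~\ref{con:eig}.

\begin{definition}[Oracle estimators]
An oracle estimator is a minimizer $(\Bor,\Cor)$ of $\|Y-XB-WC\|_F^2$ over all $C\in\R^{K\times q}$ and all $B\in\R^{p\times q}$ with $\rank(B)\le r^*$. We set $\Aor=W\Cor$ and also call $(\Aor,\Bor)$ an oracle estimator.
\end{definition}

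A minimizer exists under Condition~\ref{con:eig}, since the loss is coercive and the constraint set is closed. Define
\begin{equation}\label{eq:rates}
\tau_n^2=320\,\sigma^2\big[(p+q-r^*)(r^*+K)+qK+\ln n\big],\qquad
\phi_n^2=\frac{\tau_n^2}{C_1\nmin}.
\end{equation}

\begin{theorem}\label{thm:rate}
Under Conditions~\ref{con:noise} and~\ref{con:eig}, with probability at least $1-n^{-2}$, every oracle estimator satisfies
\begin{gather}
\|X(\Bor-B^*)+W(\Cor-C^*)\|_F^2\le\tau_n^2,\label{eq:pred}\\
\|\Bor-B^*\|_F^2+\|\Cor-C^*\|_F^2\le\phi_n^2,\qquad
\|\Aor-A^*\|_F^2\le\nmax\,\phi_n^2.\label{eq:est}
\end{gather}
\end{theorem}

This is Theorem~1 of \citet{WZLZ}, with the values $c_1=320$, $\tilde c_1=1$ and $c=2$ for their unspecified constants. It requires no growth condition on $\nmin$ and no bound on $K$.

For the oracle property, let $b_n=\min_{k\ne l}\|c_k^*-c_l^*\|$, with $b_n=\infty$ if $K=1$.

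\begin{theorem}\label{thm:oracle}
Assume Conditions~\ref{con:pen}--\ref{con:eig}.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:tuning}
b_n>\alpha\lambda+2\phi_n\qquad\text{and}\qquad\lambda>6\phi_n/\sqrt{\nmin},
\end{equation}
then, with probability at least $1-2/n$, every oracle estimator $(\Aor,\Bor)$ is a local minimizer of \eqref{eq:Q}. On this event it is a strict local minimizer whenever the oracle estimator is unique.
\item[(b)] In particular, if $b_n>\alpha'\lambda$ for a constant $\alpha'>\alpha$, and $\lambda/\phi_n\to\infty$, then the oracle estimator is a local minimizer of \eqref{eq:Q} with probability tending to one.
\end{enumerate}
\end{theorem}

Theorem~2 of \citet{WZLZ} asserts the conclusion of (b) when $\lambda/\phi_n\to\infty$ and $b_n>\alpha\lambda$. The constant in Condition~\ref{con:pen} can always be increased, so (b) is their statement for every admissible value of that constant except the smallest. Their proof uses the inequality $b_n-2\phi_n>\alpha\lambda$; see Step~1 in their supplementary material. Under that inequality, (a) covers the smallest value too, and allows $\lambda$ to be smaller by a factor of order $\sqrt{\nmin}$. The inequality does not follow from the printed hypotheses, however, and the next result shows that some margin is indispensable.

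\begin{proposition}\label{prop:margin}
Take MCP or SCAD with its smallest admissible constant $\alpha=\gamma$. There is a sequence of models with bounded covariates, two subgroups of equal size and standard normal errors, satisfying Conditions~\ref{con:pen}--\ref{con:eig}, $b_n>\alpha\lambda$ and $\lambda/\phi_n\to\infty$, in which the oracle estimator is a local minimizer of \eqref{eq:Q} with probability at most $1/2+o(1)$.
\end{proposition}

\section{Discussion}\label{sec:disc}

The rank constraint causes little trouble in either half of the proof. In Lemma~\ref{lem:noise}, a matrix of rank $s$ is a product of two factors with $s(m+q)$ entries in all, and the Gaussian integral runs freely over these entries. In Lemma~\ref{lem:local}, averaging the intercepts leaves $B$ unchanged and hence feasible.

As in the original paper, the oracle property is a local statement. It does not say that the oracle estimator is a global minimizer or that an algorithm will find it; see \citet{SST} on the gap between local and global guarantees for fusion penalties. The results of \citet{WZLZ} on their algorithm and their information criterion are separate from the oracle property and are not considered here.

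\section*{Appendix A: Proofs of Theorems~\ref{thm:rate}--\ref{thm:oracle} and Proposition~\ref{prop:margin}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
Let $D=X(\Bor-B^*)+W(\Cor-C^*)$, so that the oracle residual is $E-D$. Since $(B^*,C^*)$ is feasible, we have $\|E-D\|_F^2\le\|E\|_F^2$, that is, $\|D\|_F^2\le2\langle E,D\rangle$. The columns of $D$ lie in the column space of $(W,X)$, which has dimension $m=p+K$, and $\rank(D)\le s=\min\{2r^*+K,q\}$. As $2r^*\le p+q$,
\[
s(m+q)\le(2r^*+K)(p+q)+qK\le4(r^*+K)(p+q-r^*)+qK.
\]
Lemma~\ref{lem:noise} with $t=2\ln n$ now gives \eqref{eq:pred}. The first bound in \eqref{eq:est} follows from Condition~\ref{con:eig}. The second follows from the first, because $W^\top W$ is diagonal with entries $|\psi_k|\le\nmax$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:oracle}]
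Let $e_i$ be the $i$th coordinate vector of $\R^n$. The matrix $D_i=e_i\epsilon_i^\top$ has its columns in the span of $e_i$, and $\|D_i\|_F^2=\langle E,D_i\rangle=\|\epsilon_i\|^2$. By Lemma~\ref{lem:noise} with $m=s=1$ and $t=2\ln n$,
\[
\|\epsilon_i\|^2\le80\sigma^2(1+q+\ln n)\le\tau_n^2/4
\]
with probability at least $1-n^{-2}$. These $n$ bounds and Theorem~\ref{thm:rate} hold together with probability at least $1-2/n$. On that event, \eqref{eq:tuning} shows that every row of the oracle residual $E-D$ has norm at most
\[
\tfrac12\tau_n+\|D\|_F\le\tfrac32\tau_n\le\tfrac32\phi_n\sqrt{\nmin}<\tfrac14\lambda\nmin,
\]
and that any two rows of $\Cor$ are at distance at least $b_n-2\phi_n>\alpha\lambda$. Lemma~\ref{lem:local} gives (a). The hypotheses of (b) imply \eqref{eq:tuning} for all large $n$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:margin}]
Let $n$ be a multiple of $4$, and take $p=q=r^*=1$, $B^*=1$ and $|\psi_1|=|\psi_2|=n/2$. Let the entries of $X$ be $\pm1$, summing to zero in each subgroup. Set $\lambda=1$ and $c_1^*-c_2^*=\gamma+1/n$. The conditions hold with $\sigma=2$ and $C_1=1$, and $\phi_n\to0$.

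The rank constraint is void and $W^\top X=0$, so the oracle intercepts are the subgroup means of $Y$. Their difference $d$ has law $N(\gamma+1/n,\,4/n)$, whence $\Pr(0<d<\gamma)\to1/2$. On this event $\rho'(d)>0$ for both penalties. Lower all the intercepts in $\psi_1$ by a small $h>0$. Since the residuals in $\psi_1$ sum to zero, $Q$ changes by
\[
\frac n4h^2+\frac{n^2}4\{\rho(d-h)-\rho(d)\}=-\frac{n^2}4\rho'(d)\,h+o(h)\qquad(h\downarrow0).
\]
This is negative for all sufficiently small $h$.
\end{proof}

\section*{Appendix B: Two lemmas and their proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\begin{lemma}\label{lem:noise}
Assume Condition~\ref{con:noise}. Fix a subspace $L\subseteq\R^n$ of dimension $m\ge1$, an integer $1\le s\le q$, and $t\ge0$. With probability at least $1-e^{-t}$, every $D\in\R^{n\times q}$ with columns in $L$, $\rank(D)\le s$ and $\|D\|_F^2\le2\langle E,D\rangle$ satisfies
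\[
\|D\|_F^2\le\sigma^2\{80s(m+q)+40t\}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:noise}]
By scaling, let $\sigma=1$. We first recall the standard fact that $\Ex\eta=0$ and $\Ex e^{\eta^2}\le2$ imply $\Ex e^{u\eta}\le e^{u^2}$ for all real $u$ \citep[cf.][Proposition~2.5.2]{Vershynin}. For $|u|\le1$, the inequality $e^x\le x+e^{x^2}$ gives the bound $2^{u^2}$. For $|u|>1$, the inequality $2u\eta\le u^2+\eta^2$ gives the bound $\sqrt2\,e^{u^2/2}$.

Let the columns of $O\in\R^{n\times m}$ be an orthonormal basis of $L$, and put
\[
f(M)=\langle E,OM\rangle-\|M\|_F^2,\qquad M\in\R^{m\times q}.
\]
Applying the fact above to the independent rows of $E$ gives $\Ex e^{f(M)}\le1$ for each fixed $M$. Let $G\in\R^{m\times s}$ and $H\in\R^{q\times s}$ have standard normal entries, independent of each other and of $E$. Write $\Ex'$ for the expectation over $(G,H)$ alone, and set
\[
S=\Ex'\exp f\big(GH^\top/\sqrt q\big).
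\]
Then $\Ex S\le1$ by Fubini's theorem. By Markov's inequality, $\ln S\le t$ with probability at least $1-e^{-t}$. Fix any $E$ for which this holds.

Every $M$ of rank at most $s$ can be written as $UV^\top$ with $V^\top V=I_s$, and then $\|U\|_F=\|M\|_F$. Put $N=(U+G)(V+H/\sqrt q)^\top$. Translating $(G,H)$ by $(U,\sqrt q\,V)$ in the Gaussian integral gives
\begin{equation}\label{eq:shift}
S=\Ex'\exp\Big\{f(N)-\langle G,U\rangle-\sqrt q\,\langle H,V\rangle-\tfrac12\|M\|_F^2-\tfrac12qs\Big\}.
\end{equation}
The two factors of $N$ are independent, with expected Gram matrices $U^\top U+mI_s$ and $2I_s$. Hence
\[
\Ex'N=M,\qquad \Ex'\|N\|_F^2=\operatorname{tr}\{(U^\top U+mI_s)\,2I_s\}=2\|M\|_F^2+2ms.
\]
Jensen's inequality in \eqref{eq:shift} therefore yields, for all such $M$,
\[
t\ge\ln S\ge\langle E,OM\rangle-\tfrac52\|M\|_F^2-2ms-\tfrac12qs.
\]
Given $D$ as in the statement, take $M=O^\top D/10$, so that $OM=D/10$. The first two terms on the right add up to at least $(\frac1{20}-\frac1{40})\|D\|_F^2$. Thus $\|D\|_F^2\le80ms+20qs+40t$.
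\end{proof}

\begin{lemma}\label{lem:local}
Assume Condition~\ref{con:pen}, and let $(\Aor,\Bor)$ be an oracle estimator with residual $\widehat R=Y-X\Bor-\Aor$. Suppose that any two rows of $\Cor$ are at distance greater than $\alpha\lambda$, and that every row of $\widehat R$ has norm less than $\lambda\nmin/4$. Then $(\Aor,\Bor)$ is a local minimizer of \eqref{eq:Q}, and a strict one if the oracle estimator is unique.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:local}]
Here $n$, $\lambda$ and the data are fixed. Given a feasible $(A,B)$, let $\bar A$ have rows $\bar a_i=|\psi_k|^{-1}\sum_{j\in\psi_k}a_j$ for $i\in\psi_k$. Let $R=Y-XB-\bar A$, with rows $R_i$. At the oracle estimator, $R=\widehat R$. Condition~\ref{con:pen} gives $\rho(t)\ge t/2$ for all small $t\ge0$. By continuity, every $(A,B)$ close enough to $(\Aor,\Bor)$ therefore satisfies
\begin{enumerate}
\item[(i)] $\|a_i-a_j\|>\alpha\lambda$ for $i,j$ in different subgroups;
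\item[(ii)] $\rho(\|a_i-a_j\|)\ge\|a_i-a_j\|/2$ for $i,j$ in the same subgroup;
\item[(iii)] $\|R_i\|<\lambda\nmin/4$ for all $i$.
\end{enumerate}
By (i), pairs from different subgroups incur the same penalty at $A$ as at $\Aor$. Pairs within a subgroup incur none at $\Aor$. By (ii) and the triangle inequality, at $A$ they incur at least
\[
\frac\lambda4\sum_{k=1}^K\sum_{i\in\psi_k}\sum_{j\in\psi_k}\|a_i-a_j\|
\ge\frac{\lambda\nmin}4\sum_{i=1}^n\|a_i-\bar a_i\|.
\]
For the loss, expanding the square and using the Cauchy--Schwarz inequality gives
\[
\frac12\|Y-XB-A\|_F^2=\frac12\|R-(A-\bar A)\|_F^2\ge\frac12\|R\|_F^2-\sum_{i=1}^n\|R_i\|\,\|a_i-\bar a_i\|.
\]
Adding the two bounds, we obtain
\[
Q(A,B)-Q(\Aor,\Bor)\ge\frac12\big(\|R\|_F^2-\|\widehat R\|_F^2\big)
+\sum_{i=1}^n\Big(\frac{\lambda\nmin}4-\|R_i\|\Big)\|a_i-\bar a_i\|.
\]
The first term is nonnegative because $(\bar A,B)$ is feasible for the oracle problem, and the second is nonnegative by (iii). If both vanish, then $A=\bar A$ and $(A,B)$ is itself an oracle estimator.
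\end{proof}

\end{document}
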